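\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\divv{\operatorname{div}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\sH{\mathsf{H}}

\begin{document}

\begin{center}
\bf IDENTIFICATION OF A SMOOTH DIFFUSION MATRIX FROM\\
$d(d+1)/2+1$ SOURCE-FREE EXPERIMENTS
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{1cm}

{\small {\bf Abstract:} We ask how many solutions of $\divv(Q\nabla u)=0$ must be observed in the interior to identify a symmetric {\it diffusion matrix} in dimension $d\ge2$. The matrix has $s=d(d+1)/2$ entries, and pointwise reconstruction formulas need $s+d-1$ nonconstant solutions. We prove that, for each smooth matrix, $s+1$ random currents applied on an arbitrarily small part of the boundary almost surely identify it among all bounded measurable matrices. The result is local: the observations on any connected open set determine the matrix there up to a constant factor. For local identification the number $s+1$ is optimal, since any $s$ solutions fail for an analytic matrix. With $s-1$ experiments uniqueness fails even globally. For random currents on the whole boundary we obtain H\"older stability in a weak norm, and an algebraic $L^2$ convergence rate for the discretized convex energy functional method without a source condition. The exponents are not explicit.}

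\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded connected domain with smooth boundary. We consider the recovery of a symmetric matrix $Q=Q^\dag$ from interior observations of several solutions of
\begin{align}
-\divv(Q\nabla u_i)&=0 \mbox{ in } \Omega, \label{pde}\\
Q\nabla u_i\cdot\nu&=g_i \mbox{ on } \partial\Omega, \qquad i=1,\dots,N. \label{bc}
\end{align}
There are $s:=d(d+1)/2$ unknown functions, and each experiment supplies one equation. The question is how large $N$ has to be.

Hinze and Quyen \cite{HQ} reconstruct a diffusion matrix in the Dirichlet problem by minimizing a convex energy functional of Kohn--Vogelius type \cite{KL,KV} with Tikhonov regularization. Their approximations converge to the minimum norm solution, and their error bound assumes a source condition. Deckelnick and Hinze \cite{DH} treat output least squares with several observations under a projected source condition. These results do not say which experiments make the limit equal to the true matrix, or when a rate actually holds. Stability in the matrix case is also among the open problems listed in \cite{BCDPW}.

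The closest uniqueness result we know is that of Bal and Uhlmann \cite{BU}. They regard the equations at one point as a linear system for the $s+d$ numbers $Q(x)$ and $\divv Q(x)$. To fix these up to a factor one needs $s+d-1$ nonconstant solutions satisfying rank conditions. Bal and Uhlmann verify the conditions with this number in the plane and near constant or isotropic matrices, and with an unspecified larger number in general. They obtain Lipschitz stability among regular coefficients, for data in $W^{2,\infty}$. Pointwise rank conditions can fail for fixed boundary data when $d\ge3$ \cite{ABD}, and can be enforced by sufficiently many suitably chosen or random data \cite{Al,AC}. No argument based on this pointwise system can go below $s+d-1$.

In the present paper we show that one experiment more than the number of unknown functions is enough. Let $Q^\dag$ be smooth, let $N=s+1$, and draw the currents independently from a Gaussian law as in \S\ref{problems}. The following holds almost surely.
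\begin{itemize}
\item The solutions determine $Q^\dag$ among all bounded measurable matrices, even if the currents are confined to a small part of the boundary. Their restrictions to any connected open set determine $Q^\dag$ there up to a constant factor (Theorem \ref{uniq}). The same is true for the Dirichlet problem of \cite{HQ} with sources confined to a small ball, outside that ball.
\item If the currents act on the whole boundary, a H\"older stability estimate holds in a weak norm (Theorem \ref{stab}). The finite element convex energy method then converges to $Q^\dag$ in $L^2$ at an algebraic rate (Theorem \ref{rate}).
\end{itemize}
Conversely, no $s$ solutions identify an analytic matrix locally, and no $s-1$ solutions identify a smooth one globally (Theorem \ref{lower}). Thus local identification of smooth matrices takes exactly $s+1$ experiments. In three dimensions this number is seven; in the plane it agrees with the count of \cite{BU}.

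For $d\ge3$ the pointwise system built from $s+1$ solutions has too large a kernel at {\it every} point, so the equations must be differentiated. There is a geometric precedent. With several observations the source condition of \cite{HQ} reads $Q^\dag=\sum_i\nabla u_i\otimes\nabla w_i$, which is Nash's linearized isometric immersion equation \cite{Nash} for the map $(u_1,\dots,u_N)$. Gromov \cite[\S2.3.8]{Gr} inverts generic underdetermined operators by differential operators, and he conjectured that $N>s$ suffices for generic maps in the immersion problem; see \cite{DL}. We take from him the idea of seeking a differential inverse. However, our maps solve an elliptic equation. They form a set of infinite codimension, about which statements on generic maps say nothing.

Our argument has three steps. The first $s$ experiments give a square system for the coefficient, so the last experiment obeys a compatibility relation. We then {\it differentiate this relation with respect to the input of the last experiment}. This turns one generic experiment into a condition involving all solutions, from which the matrix can be read off. (The count resembles Stafford's theorem that left ideals of the Weyl algebra have two generators \cite{St}, which we do not use.) Finally, a compactness argument passes from formal power series to estimates for measurable coefficients.

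The results have the following limits. The exceptional null set of inputs may depend on $Q^\dag$. The H\"older exponent depends only on $d$ and the ellipticity bounds, but we do not compute it. We also leave open whether exactly $s$ suitable experiments give global uniqueness for every smooth matrix.

Section \ref{setting} describes the experiments. Section \ref{formal} contains the inversion formula, and Section \ref{stability} derives uniqueness and stability from it. Convergence rates are proved in Section \ref{rates} and the lower bounds in Section \ref{fewer}.

\section{Problem setting and preliminaries}\label{setting}

\subsection{Notations}\label{notation}

We write $\mathcal S_d$ for the symmetric $d\times d$ matrices, $A\cdot B:=\operatorname{trace}(AB)$, and $\xi\otimes\eta:=\frac12(\xi\eta^T+\eta\xi^T)$. Given $0<\underline q<\overline q$, put
$$\mathcal K:=\{A\in\mathcal S_d~|~\underline qI\preceq A\preceq\overline qI\},\qquad \mathcal Q_{ad}:=L^\infty(\Omega;\mathcal K).$$
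The true matrix $Q^\dag\in\mathcal Q_{ad}$ is of class $C^\infty(\overline\Omega)$, and $L:=\divv(Q^\dag\nabla\,\cdot\,)$. Except in Section \ref{fewer} we take $N=s+1$. For a symmetric matrix field $H$ let
$$H^\circ:=H-\frac{H_{dd}}{Q^\dag_{dd}}\,Q^\dag .$$
This field vanishes exactly where $H$ is a multiple of $Q^\dag$.

We shall use formal solutions. Let $F$ be a field of characteristic zero and let $\widehat Q$ be a symmetric matrix over $F[[y]]$, $y=(y_1,\dots,y_d)$, with $\widehat Q_{dd}(0)\neq0$. Put
$$q(y,\xi):=\widehat Q(y)\xi\cdot\xi,\qquad \mathcal A:=\{\alpha\in\mathbb N_0^d~|~\alpha\ne0,\ \alpha_d\le1\}.$$
The equation $\divv(\widehat Q\nabla w)=0$ can be solved for $\partial_d^2w$. Repeated differentiation gives, for $\beta\ne0$ and every formal solution $w$,
\begin{equation}\label{reduce}
\partial^\beta w=\sum_{\gamma\in\mathcal A,\ |\gamma|\le|\beta|}r_{\beta\gamma}\,\partial^\gamma w,\qquad r_{\beta\gamma}\in F[[y]].
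\end{equation}
Here $\sum_{|\gamma|=|\beta|}r_{\beta\gamma}\xi^\gamma$ is the remainder of $\xi^\beta$ on division by $q$, viewed as a polynomial in $\xi_d$. The values $\partial^\gamma w(0)$, $\gamma\in\mathcal A$, can be prescribed freely. For $\alpha\in\mathcal A$ let $e_\alpha$ be the formal solution with $e_\alpha(0)=0$ and $\partial^\gamma e_\alpha(0)=\delta_{\alpha\gamma}$ for $\gamma\in\mathcal A$. It has no terms of degree below $|\alpha|$.

\subsection{Direct and inverse problems}\label{problems}

We treat two kinds of experiments. In each, $\mathcal X$ is the space of inputs and $D$ is the source-free region.
\begin{itemize}
\item[(N)] Let $\Gamma\subset\partial\Omega$ be nonempty and relatively open, $\mathcal X:=\{g\in C_c^\infty(\Gamma)~|~\int_\Gamma g=0\}$, and $D:=\Omega$. The state is the weak solution of \eqref{pde}--\eqref{bc} in $V:=\{v\in H^1(\Omega)~|~\int_\Omega v=0\}$. If $\Gamma=\partial\Omega$, we speak of {\it full boundary currents}.
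\item[(D)] Let $B\Subset\Omega$ be a ball, $\mathcal X:=C_c^\infty(B)$, and $D:=\Omega\setminus\overline B$. The state is the solution in $H^1_0(\Omega)$ of $-\divv(Q\nabla u)=g$.
\end{itemize}
Fix a sequence $(\psi_m)_m$ whose span is dense in $\mathcal X$ for uniform convergence of all derivatives. Scale it so that $\sum_m\|\psi_m\|_{C^k}<\infty$ for every $k$. The inputs are
$$g_i:=\sum_m\zeta_{im}\psi_m,\qquad i=1,\dots,N,$$
where the $\zeta_{im}$ are independent standard normal variables. Their law does not depend on $Q^\dag$.

Let $\mathcal U_i(Q)$ be the state for the input $g_i$, and put $\mathcal U:=(\mathcal U_1,\dots,\mathcal U_N)$ and $u_i:=\mathcal U_i(Q^\dag)$. By elliptic regularity, almost surely $u_i\in C^\infty(\overline\Omega)$, and $Lu_i=0$ in $D$. The inverse problem is to find $Q^\dag$ from $u_1,\dots,u_N$.

\subsection{Auxiliary results}

Let $\Sigma$ be a compact subset of $D$; for full boundary currents we also allow $\Sigma=\overline\Omega$. The next two lemmas are versions of the usual Runge and Whitney arguments; compare \cite{Al,AC}.

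\begin{lemma}\label{runge}
For every $n$ the covariance matrix of the Gaussian vector
$$\big(\partial^\alpha u_i(x)\big)_{i\le N,\ \alpha\in\mathcal A,\ |\alpha|\le n}$$
is bounded and positive definite, uniformly in $x\in\Sigma$.
\end{lemma}

\begin{proof}
The covariance is continuous in $x$ and the experiments are independent. By density it suffices to show the following: if $\ell(u)=\sum_{\alpha\in\mathcal A,|\alpha|\le n}c_\alpha\partial^\alpha u(x)$ vanishes on the states of all inputs in $\mathcal X$, then every $c_\alpha$ is zero.

Let $x\in D$. Solve $-Lw=\ell$ with the homogeneous boundary condition of the model; in case (N) this is possible because $\ell(1)=0$. The distribution $w$ is smooth away from $x$, and Green's formula shows that it annihilates $\mathcal X$. In case (D) it vanishes on $B$. In case (N), after subtraction of a constant, it has zero Cauchy data on $\Gamma$. By unique continuation \cite[\S17.2]{Ho}, $w$ is supported at $x$. Hence $\ell=-Lw$ annihilates every formal solution at $x$, and $c_\alpha=\ell(e_\alpha)=0$.

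For full boundary currents and $x\in\partial\Omega$, extend $Q^\dag$ smoothly and elliptically to a larger smooth domain. The states in that domain restrict, up to constants, to states in $\Omega$. The interior case therefore applies.
\end{proof}

\begin{lemma}\label{immersion}
Almost surely $\nabla u_1(x),\dots,\nabla u_N(x)$ span $\R^d$ for every $x\in\Sigma$.
\end{lemma}

\begin{proof}
Consider the $\R^N$-valued field $(\xi\cdot\nabla u_i(x))_i$ on $\Sigma\times\{|\xi|=1\}$. Its values have uniformly bounded densities by Lemma \ref{runge}. Fix an $\eps$-net with $O(\eps^{1-2d})$ points. If the field has a zero and Lipschitz constant at most $\Lambda$, its length is at most $\Lambda\eps$ at some point of the net. This has probability $O(\Lambda^N\eps^{N+1-2d})$. Since $N-2d=(d-1)(d-2)/2\ge0$, we conclude by letting $\eps\to0$ and then $\Lambda\to\infty$.
\end{proof}

\section{A formal inversion formula}\label{formal}

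Let $F$ and $\widehat Q$ be as in \S\ref{notation}, and assume $\det\widehat Q(0)\ne0$. Adjoin independent indeterminates $t=(t_{i\alpha})$, $i\le N$, $\alpha\in\mathcal A$, and put
$$K:=F(t),\qquad \mathcal O:=K[[y]],\qquad \mathcal D:=\mathcal O[\partial_1,\dots,\partial_d].$$
The {\it generic solutions} are $\widehat u_i:=\sum_{\alpha\in\mathcal A}t_{i\alpha}e_\alpha\in\mathcal O$.

Let $\mathcal F$ be the free left $\mathcal D$-module on the $s$ generators $\sH_{ab}=\sH_{ba}$. Its elements are linear differential expressions in an unknown symmetric matrix $\sH$, and we filter it by order. For $w\in\mathcal O$ it contains
\begin{equation}\label{Bw}
\mathcal B(w):=\divv(\sH\nabla w)=\sum_{a,b}(\partial_a\partial_bw)\,\sH_{ab}+\sum_{a,b}(\partial_bw)\,\partial_a\sH_{ab}.
\end{equation}
Put $\sH^\circ_{ab}:=\sH_{ab}-(\widehat Q_{ab}/\widehat Q_{dd})\sH_{dd}$ and $\mathcal N_j:=\sum_{i\le j}\mathcal D\,\mathcal B(\widehat u_i)$.

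\begin{theorem}\label{inversion}
There are operators $M_{ab,i}\in\mathcal D$ such that
$$\sH^\circ_{ab}=\sum_{i=1}^{s+1}M_{ab,i}\,\mathcal B(\widehat u_i),\qquad 1\le a,b\le d.$$
\end{theorem}

The proof starts from a compatibility relation for the last experiment.

\begin{lemma}\label{compat}
There is $Y\in\mathcal D$ with $Y\mathcal B(\widehat u_N)\in\mathcal N_s$ whose principal symbol, evaluated at $y=0$, is coprime to $q(0,\xi)$ in $K[\xi]$.
\end{lemma}

\begin{proof}
{\it Step 1: a square system.} The matrix $(\partial_b\widehat u_j)_{b,j\le d}$ is invertible over $\mathcal O$. By \eqref{Bw}, $\mathcal N_s$ therefore contains $d$ elements of order one whose symbols are the components of $\sH\xi$. For $d<i\le s$ write $\nabla\widehat u_i=\sum_{j\le d}\lambda_{ij}\nabla\widehat u_j$. Then $\mathcal N_s$ also contains
$$\mathcal B(\widehat u_i)-\sum_{j\le d}\lambda_{ij}\mathcal B(\widehat u_j)=A^i\cdot\sH,\qquad A^i:=\nabla^2\widehat u_i-\sum_{j\le d}\lambda_{ij}\nabla^2\widehat u_j .$$
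Let $\chi(y,\xi)$ be the determinant of the $s$ linear forms $\sH\xi$, $A^{d+1}\cdot\sH,\dots,A^s\cdot\sH$. It is homogeneous of degree $d$ in $\xi$.

{\it Step 2: $\chi(0,\cdot)$ is coprime to $q(0,\cdot)$.} Each absolutely irreducible factor of $q(0,\cdot)$ has a nonzero root $\xi_0\in\overline F^d$, where $\overline F$ is the algebraic closure. So it suffices to show that the rational function $\chi(0,\xi_0)$ of $t$ is nonzero for every $\xi_0\in\overline F^d\setminus\{0\}$.

The space $W$ of symmetric matrices $H$ with $H\xi_0=0$ has dimension $s-d$ and does not contain $\widehat Q(0)$. Hence there are symmetric matrices $A_0^{d+1},\dots,A_0^s$ with $\widehat Q(0)\cdot A_0^i=0$ which restrict to a basis of the dual of $W$. Specialize $t$ so that $\nabla\widehat u_1(0),\dots,\nabla\widehat u_d(0)$ is the standard basis, while $\nabla\widehat u_i(0)=0$ and $\nabla^2\widehat u_i(0)=A^i_0$ for $d<i\le s$. This is consistent with the equation at $y=0$. It gives $A^i(0)=A^i_0$, and thus $\chi(0,\xi_0)\ne0$.

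{\it Step 3: construction of $Y$.} Give $\mathcal T:=\mathcal F/\mathcal N_s$ the quotient filtration $(\mathcal T_k)_{k\ge0}$. By Cramer's rule $\chi$ annihilates the graded module of $\mathcal T$. If $X\in\mathcal D$ has order $d$ and symbol $\chi$, it follows that
$$X\mathcal T_k\subset\mathcal T_{k+d-1}.$$
Let $z\in\mathcal T_1$ be the class of $\mathcal B(\widehat u_N)$. The ring $\mathcal O[\xi]$ is Noetherian. Hence the graded module of $\mathcal Dz$, for the induced filtration, is generated by the symbols of finitely many elements $T_jz$. Let $k_0$ bound the orders of the $T_j$. By induction on $k$, every element of $\mathcal Dz\cap\mathcal T_k$ equals $Tz$ for some $T$ of order at most $k+k_0$.

Take $m=k_0+2$. Since $X^mz\in\mathcal T_{1+m(d-1)}$, we have $X^mz=Tz$ with $T$ of order at most $md-1$. The operator $Y:=X^m-T$ annihilates $z$ and has principal symbol $\chi^m$.
\end{proof}

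\begin{proof}[Proof of Theorem \ref{inversion}]
Write the relation of Lemma \ref{compat} as
$$Y\mathcal B(\widehat u_N)=\sum_{i\le s}Y_i\mathcal B(\widehat u_i).$$
The derivation $\partial/\partial t_{N\alpha}$ of $K$ acts coefficientwise on $\mathcal O$, $\mathcal D$ and $\mathcal F$; we denote it by a prime. It annihilates $\widehat u_1,\dots,\widehat u_s$ and sends $\widehat u_N$ to $e_\alpha$. Therefore
\begin{equation}\label{all}
Y\mathcal B(e_\alpha)=-Y'\mathcal B(\widehat u_N)+\sum_{i\le s}Y_i'\mathcal B(\widehat u_i)\in\mathcal N_N\qquad\mbox{for every }\alpha\in\mathcal A.
\end{equation}

We now work in $\mathcal M:=\mathcal F/\mathcal N_N$. Let $n$ be the order of $Y$ and $\sigma(y,\xi)$ its principal symbol. By the Leibniz rule and \eqref{reduce}, there are $m_\gamma\in\mathcal M$ such that
$$Y\mathcal B(w)=\sum_{\gamma\in\mathcal A,\ |\gamma|\le n+2}(\partial^\gamma w)\,m_\gamma$$
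for every formal solution $w$. Derivatives of $w$ of order $n+2$ arise only when all $n$ derivatives in $Y$ fall on the factor $\partial_a\partial_bw$ in \eqref{Bw}. Hence
\begin{equation}\label{top}
\sum_{|\gamma|=n+2}\xi^\gamma m_\gamma\equiv\sigma(y,\xi)\,(\sH\xi\cdot\xi)\pmod q .
\end{equation}
The square matrix $(\partial^\gamma e_\alpha)$, with $\alpha,\gamma\in\mathcal A$ of length at most $n+2$, is the identity at $y=0$. It is thus invertible over $\mathcal O$, and \eqref{all} gives $m_\gamma=0$ for all $\gamma$.

Let $\mathcal E_k$ be the part of degree $k$ of $\mathcal O[\xi]/(q)$. It is a free $\mathcal O$-module of finite rank. Multiplication by $\sigma$ maps $\mathcal E_2$ to $\mathcal E_{n+2}$, and is injective at $y=0$ by coprimality. Some maximal minor of this map is therefore a unit, so the map has an $\mathcal O$-linear left inverse. Applying it to \eqref{top}, we find that the class of $\sH\xi\cdot\xi$ in $\mathcal E_2\otimes_{\mathcal O}\mathcal M$ is zero. The remainder of $\sH\xi\cdot\xi$ on division by $q$ is $\sH^\circ\xi\cdot\xi$. Hence every $\sH^\circ_{ab}$ vanishes in $\mathcal M$, which is the assertion.
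\end{proof}

\section{Uniqueness and stability}\label{stability}

The order and the coefficients of the operators in Theorem \ref{inversion} may change abruptly with $\widehat Q$. We first show that finitely many approximate formulas cover all cases with polynomial bounds. This is the reason for having allowed an arbitrary field $F$.

\subsection{Approximate formulas}

Let the Taylor coefficients $\mathbf q=(q_{ab,\alpha})$ of $\widehat Q$ now be indeterminates, and put $R:=\mathbb Q[\mathbf q,q_{dd,0}^{-1}]$. The series $\widehat u_i$ then belong to $R[t][[y]]$. Let $\mathfrak Q$ be the set of real values of $\mathbf q$ with $\widehat Q(0)\in\mathcal K$ and $|q_{ab,\alpha}|\le1$ for $\alpha\ne0$. Every element of $R$ is a bounded function on $\mathfrak Q$.

\begin{definition}\label{formula}
A {\it formula} consists of integers $k,\kappa\ge1$, a polynomial $P\in R[t]$, and operators $M_{ab,i}$ of order at most $k$ with coefficients in $R[t][y]$. Its {\it defects} are the expressions
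\begin{equation}\label{defect}
E_{ab}:=P\,\sH^\circ_{ab}-\sum_iM_{ab,i}\,\mathcal B(\widehat u_i),
\end{equation}
which have order at most $k+1$. Expand their coefficients in powers of $y$ up to degree $k+1$, and then in powers of $t$. Let $G\subset R$ be the finite set of coefficients so obtained. Put
$$p:=\max(1,\deg_tP),\qquad c:=\kappa+2p,\qquad \mu:=c+k+3.$$
The formula is {\it suitable} at $(\mathbf q,\eps)$ if some coefficient of $P(\mathbf q,\cdot)$ has modulus at least $\eps^\kappa$, and $|\phi(\mathbf q)|\le\eps^{\mu(k+2)}$ for all $\phi\in G$.
\end{definition}

\begin{lemma}\label{finite}
There are $\eps_0>0$ and finitely many formulas, depending only on $d,\underline q,\overline q$, such that one of them is suitable at each point of $\mathfrak Q\times(0,\eps_0]$.
\end{lemma}

\begin{proof}
There are countably many formulas; enumerate them. If the lemma is false, there are $\mathbf q_n\in\mathfrak Q$ and $\eps_n\to0$ such that none of the first $n$ formulas is suitable at $(\mathbf q_n,\eps_n)$. Since $R$ is countable, along a subsequence
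$$v(\phi):=\lim_n\frac{\log|\phi(\mathbf q_n)|}{\log\eps_n}\in[0,\infty]$$
exists for every $\phi\in R$. We have $v(\phi\psi)=v(\phi)+v(\psi)$ and $v(\phi+\psi)\ge\min(v(\phi),v(\psi))$. Thus $\mathfrak p:=\{v=\infty\}$ is a prime ideal, and it does not contain $\det\widehat Q(0)$.

Apply Theorem \ref{inversion} with $F$ the field of fractions of $R/\mathfrak p$. Let $k\ge1$ bound the orders of the resulting operators. Truncate their coefficients after degree $k+1$ in $y$; this changes the coefficients of $M_{ab,i}\mathcal B(\widehat u_i)$ only in higher degrees. Clear the finitely many denominators and lift to $R[t]$. We obtain $P$ and $M_{ab,i}$ such that $G\subset\mathfrak p$, while some coefficient $\phi_0$ of $P$ lies outside $\mathfrak p$. Choose an integer $\kappa>v(\phi_0)$. This formula is suitable at $(\mathbf q_n,\eps_n)$ for all large $n$ in the subsequence, a contradiction.
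\end{proof}

\subsection{The main estimate}

For an open set $\omega$ and a bounded symmetric matrix field $H$ put
$$\mathcal R_\omega(H):=\max_{i\le N}\ \sup\Big\{\Big|\int_\omega H\nabla u_i\cdot\nabla v\Big|~\Big|~v\in C_c^\infty(\omega),\ \|v\|_{C^2}\le1\Big\}.$$

\begin{proposition}\label{main}
There is $\theta=\theta(d,\underline q,\overline q)\in(0,1]$ with the following property. Let $\omega$ be a ball with $\overline\omega\subset D$, or let $\omega=\Omega$ in the case of full boundary currents. Then almost surely there is a constant $C$ such that
$$\Big|\int_\omega H^\circ\cdot S\Big|\le C\,\|S\|_{C^1(\overline\omega)}\,\mathcal R_\omega(H)^\theta$$
for all $S\in C^1(\overline\omega;\mathcal S_d)$ and all measurable symmetric $H$ with $\|H\|_{L^\infty(\omega)}\le1$.
\end{proposition}

\begin{proof}
Fix the formulas of Lemma \ref{finite}. Their suitability involves only finitely many Taylor coefficients. After a dilation of $\R^d$ we may assume that, for $Q^\dag$, those of positive degree have modulus at most one on $\overline\omega$. Let $\eps\le\eps_0$ be a negative power of $2$. For each $x\in\overline\omega$ choose the first formula that is suitable at $\eps$ and the Taylor coefficients of $Q^\dag$ at $x$. Substitute these coefficients for $\mathbf q$, and $\partial^\alpha u_i(x)$ for $t_{i\alpha}$. Denote the resulting value of $P$ by $P_x$.

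{\it Step 1: the denominator is rarely small.} The Carbery--Wright inequality \cite{CW} states that a nonzero polynomial $f$ of degree at most $p$ in a nondegenerate Gaussian vector satisfies
$$\mathbb P\big(|f|\le\lambda(\mathbb Ef^2)^{1/2}\big)\le Cp\,\lambda^{1/p}.$$
By Lemma \ref{runge} and equivalence of norms on polynomials, $\mathbb EP_x^2\ge C^{-1}\eps^{2\kappa}$. Hence $\mathbb P(|P_x|<\eps^c)\le C\eps^2$, uniformly in $x$. The set $Z_\eps:=\{x\in\omega~|~|P_x|<\eps^c\}$ thus satisfies $\sum_\eps\eps^{-1}\mathbb E|Z_\eps|<\infty$. Almost surely, therefore,
\begin{equation}\label{bad}
|Z_\eps|\le\eps\quad\mbox{for all sufficiently small dyadic }\eps.
\end{equation}
Fix such a realization. Constants may now depend on it, but not on $x$, $\eps$, $H$ or $S$. Let $m$ be the largest value of $\mu(k+3+d)$ among our formulas, and assume that $\mathcal R_\omega(H)\le\eps^m$.

{\it Step 2: averages over cubes.} Let $x\in\omega\setminus Z_\eps$ have distance greater than $\sqrt d\,\eps$ from $\partial\omega$. Let $I\subset\omega$ be the dyadic cube of side $r:=\eps^\mu$ containing $x$. In \eqref{defect} take $y$ to be the displacement from $x$, and replace $\widehat Q,\widehat u_i$ by $Q^\dag,u_i$. This gives differential operators with smooth coefficients,
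$$E_{ab}H=P_xH^\circ_{ab}-\sum_iM_{ab,i}\divv(H\nabla u_i).$$
The Taylor series of $u_i-u_i(x)$ at $x$ is the specialization of $\widehat u_i$. By suitability, the derivatives at $x$ of order at most $k+1$ of each coefficient $e$ of $E_{ab}$ are therefore bounded by $Cr^{k+2}$. Taylor's theorem gives
$$|\partial^\gamma e|\le Cr^{k+2-|\gamma|}\quad\mbox{on }I,\qquad|\gamma|\le k+1.$$

Choose $\varphi\in C_c^\infty(I)$ with $0\le\varphi\le1$ and $|\partial^\gamma\varphi|\le C_\gamma(\eps r)^{-|\gamma|}$, equal to one outside a subset of $I$ of measure $C\eps|I|$. Then the formal adjoints satisfy
$$|E_{ab}^*\varphi|\le Cr\eps^{-k-1}=C\eps^{c+2},\qquad\|M_{ab,i}^*\varphi\|_{C^2}\le C(\eps r)^{-k-2}.$$
The identity
$$P_x\int_I\varphi H^\circ_{ab}=\int_IH\cdot E_{ab}^*\varphi-\sum_i\int_IH\nabla u_i\cdot\nabla(M^*_{ab,i}\varphi)$$
holds for every bounded $H$. Its right-hand side has modulus at most
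$$C\eps^{c+2}r^d+Cr^{k+3+d}(\eps r)^{-k-2}\le C\eps^{c+1}r^d.$$
Since $|P_x|\ge\eps^c$, we conclude that
\begin{equation}\label{cube}
\Big|\int_IH^\circ\Big|\le C\eps|I|.
\end{equation}

{\it Step 3: summation.} The maximal cubes among those of Step 2 are disjoint and have side at most $\eps$. By \eqref{bad} they cover $\omega$ up to a set of measure $C\eps$. Replace $S$ on each of them by its value at the center and use \eqref{cube}. This gives $|\int_\omega H^\circ\cdot S|\le C\eps\|S\|_{C^1}$ for every small dyadic $\eps$ with $\mathcal R_\omega(H)\le\eps^m$. The assertion follows with $\theta=1/m$, being trivial when $\mathcal R_\omega(H)$ is not small.
\end{proof}

\subsection{Identification of the matrix}

\begin{theorem}\label{uniq}
Let $Q^\dag$ be smooth and let $N=s+1$ random experiments of type {\rm(N)} or {\rm(D)} be given. Almost surely the following statements hold.
\begin{itemize}
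\item[\rm(i)] If $\omega\subset D$ is open and connected, and $H\in L^\infty(\omega;\mathcal S_d)$ satisfies $\divv(H\nabla u_i)=0$ in $\omega$ for all $i$, then $H$ is a constant multiple of $Q^\dag$ in $\omega$.
\item[\rm(ii)] If $Q\in\mathcal Q_{ad}$ and $\mathcal U(Q)=\mathcal U(Q^\dag)$ in $D$, then $Q=Q^\dag$ a.e.\ in $D$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Proposition \ref{main} and Lemma \ref{immersion} to the countably many balls with rational center and radius whose closures lie in $D$. In (i) we obtain $H^\circ=0$, that is, $H=\tau Q^\dag$ with $\tau$ bounded. Since $Lu_i=0$, the equations become $Q^\dag\nabla u_i\cdot\nabla\tau=0$ in the sense of distributions. The smooth fields $Q^\dag\nabla u_i$ span $\R^d$ everywhere, so $\nabla\tau=0$.

In (ii), part (i) gives $Q=\tau Q^\dag$ in the connected set $D$, with $\tau$ constant. In case (N) the boundary condition yields $\tau g_1=g_1$, and $g_1\ne0$ almost surely. In case (D) test both equations with a function in $C_c^\infty(\Omega)$ equal to one near $\overline B$. This yields $\tau\int g_1=\int g_1$, and $\int g_1\ne0$ almost surely. Hence $\tau=1$.
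\end{proof}

For the next result define $\mathcal R(H)$ like $\mathcal R_\Omega(H)$, but with test functions $v\in C^2(\overline\Omega)$.

\begin{theorem}\label{stab}
Let $Q^\dag$ be smooth and let $N=s+1$ random full boundary currents be given. Almost surely there is a constant $C$ such that, for all $Q\in\mathcal Q_{ad}$ and $S\in C^2(\overline\Omega;\mathcal S_d)$,
\begin{equation}\label{weak}
\Big|\int_\Omega(Q-Q^\dag)\cdot S\Big|\le C\|S\|_{C^2(\overline\Omega)}\,\mathcal R(Q-Q^\dag)^\theta ,
\end{equation}
and
$$\mathcal R(Q-Q^\dag)\le C\|\mathcal U(Q)-\mathcal U(Q^\dag)\|_{H^1(\Omega)}.$$
\end{theorem}

\begin{proof}
Put $H:=Q-Q^\dag$. By extension and integration in $x_1$, choose a vector field $\Phi$ with $\divv\Phi=Q^\dag\cdot S$ and $\|\Phi\|_{C^2}\le C\|S\|_{C^2}$. By Lemma \ref{immersion} the matrix $A:=\sum_i\nabla u_i\otimes\nabla u_i$ is invertible on $\overline\Omega$. The functions $w_i:=\nabla u_i\cdot A^{-1}(Q^\dag)^{-1}\Phi$ satisfy $\sum_iw_iQ^\dag\nabla u_i=\Phi$. Taking the divergence, we find
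$$Q^\dag\cdot(S-T)=0,\qquad T:=\sum_i\nabla u_i\otimes\nabla w_i.$$
Consequently
$$\int_\Omega H\cdot S=\sum_i\int_\Omega H\nabla u_i\cdot\nabla w_i+\int_\Omega H^\circ\cdot(S-T).$$
The first term is bounded by $C\|S\|_{C^2}\mathcal R(H)$, and Proposition \ref{main} bounds the second. Since $H$ and $\mathcal R(H)$ are uniformly bounded, \eqref{weak} follows. The last assertion follows from
$$\int_\Omega H\nabla u_i\cdot\nabla v=\int_\Omega Q\nabla\big(u_i-\mathcal U_i(Q)\big)\cdot\nabla v,\qquad v\in H^1(\Omega).\qedhere$$
\end{proof}

\section{Convergence rates}\label{rates}

We apply Theorem \ref{stab} to the method of \cite{HQ}, with full boundary currents. Let $V_h\subset V$ be finite dimensional, and assume that the $H^1$-orthogonal projection $\Pi_h:V\to V_h$ satisfies
$$\|v-\Pi_hv\|_{H^1(\Omega)}\le Ch\|v\|_{H^2(\Omega)}.$$
For example, one may restrict to $\Omega$ the continuous piecewise linear functions on a shape regular mesh covering it, and keep those of mean zero. Let $\mathcal U_{h,i}(Q)\in V_h$ be the Galerkin approximation of $\mathcal U_i(Q)$. Given data $z_i^\delta\in V$ with $\|z_i^\delta-u_i\|_{H^1(\Omega)}\le\delta$, put
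$$\mathcal J_h^\delta(Q):=\sum_{i=1}^N\int_\Omega Q\nabla\big(\mathcal U_{h,i}(Q)-\Pi_hz_i^\delta\big)\cdot\nabla\big(\mathcal U_{h,i}(Q)-\Pi_hz_i^\delta\big)$$
and consider
$$\min_{Q\in\mathcal Q_{ad}}\mathcal J_h^\delta(Q)+\rho\|Q\|^2_{L^2(\Omega)}.\eqno\big(\mathcal P_h^{\rho,\delta}\big)$$
The $i$-th term of $\mathcal J_h^\delta$ differs by an affine function of $Q$ from
$$\max_{v\in V_h}\Big(2\int_{\partial\Omega}g_iv-\int_\Omega Q\nabla v\cdot\nabla v\Big).$$
So $\mathcal J^\delta_h$ is convex and weakly$^*$ lower semicontinuous, and for $\rho>0$ the problem has a unique solution $Q_h$.

\begin{theorem}\label{rate}
Under the assumptions of Theorem \ref{stab}, almost surely there is a constant $C$, independent of $h$, $\delta$, $\rho$ and the data $z_i^\delta$, such that
$$\|Q_h-Q^\dag\|^2_{L^2(\Omega)}\le C\Big(\frac{(\delta+h)^2}{\rho}+(\delta+h)^\theta+\rho^{\theta/(2-\theta)}\Big).$$
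In particular, if $\rho=\delta+h\le1$, then $\|Q_h-Q^\dag\|_{L^2(\Omega)}\le C(\delta+h)^{\theta/4}$.
\end{theorem}

\begin{proof}
We follow the scheme of \cite{HQ}, with \eqref{weak} acting as a variational source condition in the sense of \cite{HKPS}. Put $J:=\mathcal J_h^\delta(Q_h)$ and $u_{h,i}:=\mathcal U_{h,i}(Q_h)$. C\'ea's lemma gives $\mathcal J_h^\delta(Q^\dag)\le C(\delta+h)^2$. By minimality,
\begin{equation}\label{minim}
J+\rho\|Q_h-Q^\dag\|_{L^2}^2\le C(\delta+h)^2+2\rho\int_\Omega(Q^\dag-Q_h)\cdot Q^\dag .
\end{equation}
For $v\in C^2(\overline\Omega)$, which we may take of mean zero, the continuous and discrete equations yield
\begin{align*}
\int_\Omega(Q_h-Q^\dag)\nabla u_i\cdot\nabla v&=\int_\Omega Q_h\nabla(u_i-u_{h,i})\cdot\nabla v\\
&\quad+\int_\Omega Q_h\nabla u_{h,i}\cdot\nabla(v-\Pi_hv)-\int_{\partial\Omega}g_i(v-\Pi_hv).
\end{align*}
Moreover $\|u_{h,i}\|_{H^1}\le C$ and $\|u_i-u_{h,i}\|_{H^1}\le C(J^{1/2}+\delta+h)$. Hence
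$$\mathcal R(Q_h-Q^\dag)\le C(J^{1/2}+\delta+h).$$
By \eqref{weak} with $S=Q^\dag$ and Young's inequality, the last term in \eqref{minim} is at most
$$C\rho J^{\theta/2}+C\rho(\delta+h)^\theta\le J+C\rho^{2/(2-\theta)}+C\rho(\delta+h)^\theta.$$
Cancel $J$ and divide by $\rho$.
\end{proof}

\section{Fewer experiments}\label{fewer}

\begin{theorem}\label{lower}
Let $\omega\subset D$ be a ball, and let $u_1,\dots,u_N$ be arbitrary solutions of $Lu=0$ in $\omega$.
\begin{itemize}
\item[\rm(i)] If $N\le s-1$, there is a nonzero $H\in C_c^\infty(\omega;\mathcal S_d)$ with $\divv(H\nabla u_i)=0$ for all $i$.
\item[\rm(ii)] If $N=s$ and $Q^\dag$ is real analytic in $\omega$, then, at every point outside a proper analytic subset of $\omega$, the germs of analytic symmetric solutions $H$ of these equations form an infinite dimensional space.
\end{itemize}
\end{theorem}

In case (i), for small $\eps$ the smooth elliptic matrices $Q^\dag+\eps H$ produce the same states as $Q^\dag$ throughout $\Omega$. They lie in $\mathcal Q_{ad}$ if $Q^\dag$ satisfies the bounds strictly in $\omega$. In case (ii), the conclusion of Theorem \ref{uniq}(i) fails for every choice of $s$ inputs.

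\begin{proof}
(i) We use a counting argument of Gromov \cite[\S2.3.8]{Gr}. We seek an operator $TS=\sum_{|\alpha|\le k}T_\alpha(x)\cdot\partial^\alpha S$ on symmetric matrix fields such that
$$T\Big(\sum_i\nabla u_i\otimes\nabla w_i\Big)=0\quad\mbox{for all smooth }w_1,\dots,w_N.$$
This is a homogeneous linear algebraic system with coefficients smooth in $x$. It has $s\binom{k+d}{d}$ unknowns and at most $N\binom{k+1+d}{d}$ equations. For $k=sd$ there are more unknowns than equations. Near a point where the rank is maximal, the system has a smooth nowhere vanishing solution. Choose a test function $\varphi$ supported there with $H:=T^*\varphi\ne0$. Then $\sum_i\int H\nabla u_i\cdot\nabla w_i=0$ for all $w$, as required.

(ii) The $u_i$ are analytic. Let $F$ now be the field of fractions of the analytic functions on $\omega$, and put
$$\mathcal D:=F[\partial_1,\dots,\partial_d],\qquad\mathcal M:=\mathcal D^s\Big/\sum_{i\le s}\mathcal D\,\mathcal B(u_i).$$
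Since $H=Q^\dag$ is a nonzero solution, $\mathcal M\neq0$.

Suppose that $\dim_F\mathcal M<\infty$. Then $\mathcal M$ has rank zero over the Ore domain $\mathcal D$, so the $s$ elements $\mathcal B(u_i)$ are independent over $\mathcal D$. Thus $\mathcal M$ has a free resolution of length one, and $\operatorname{Ext}^d_{\mathcal D}(\mathcal M,\mathcal D)=0$ because $d\ge2$. On the other hand, a module of finite dimension over $F$ is an integrable connection. For such a module the Spencer resolution gives $\operatorname{Ext}^d_{\mathcal D}(\mathcal M,\mathcal D)\cong\operatorname{Hom}_F(\mathcal M,F)\ne0$; see \cite[\S2.6]{HTT}. This contradiction shows that $\dim_F\mathcal M=\infty$.

Complete the system to a Janet basis for an orderly Riquier ranking. Outside a proper analytic subset, where denominators or leading coefficients vanish, this is an equivalent passive orthonomic system with analytic coefficients. Its parametric derivatives form an $F$-basis of $\mathcal M$, so there are infinitely many. Riquier's existence theorem \cite{Ri} (see also \cite{Se}) provides an analytic solution for any values of these derivatives at a point, provided all but finitely many are zero. This proves (ii).
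\end{proof}

We close by noting that the local and global questions really differ at $N=s$. Let $Q^\dag$ be constant. Take the currents on $\partial\Omega$ of the solutions $x_1,\dots,x_d$ and $\frac12A_0^ix\cdot x$, $d<i\le s$, with $A_0^i$ chosen for a real $\xi_0$ as in Step 2 of Lemma \ref{compat}. If $Q$ has the same states, then $H=Q-Q^\dag$, extended by zero, satisfies $\divv H=0$ and $A_0^i\cdot H=0$ in $\R^d$. Its Fourier transform is annihilated by a nonzero polynomial, so $H=0$. Here $s$ experiments give global uniqueness, although by Theorem \ref{lower}(ii) they cannot give local uniqueness.

\end{document}
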